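# Optimal accuracy of merge-tree SVD with growing ranks on long Gaussian matrices

Claude

*Autonomous unpublished manuscript*

**Summary**

The fast truncated SVD of Shishkin, Shalaginov, and Bopardikar merges the column blocks of an $n\times N$ matrix along a binary tree. Its intermediate rank grows like a power $\alpha$ of the block size. We determine how accurately any method with this tree and these message sizes can find the left singular subspace. The columns are independent Gaussian vectors with an unknown, well-conditioned covariance, and $N$ exceeds a fixed power of $n$. The error is the relative excess over the optimal rank-$r$ spectral error. For $r\le n^{1-\beta}$ with fixed $\beta>0$, and words of between $8\log_2N$ and $n^{o(1)}$ bits, the minimax error is $(n/r)^{\gamma}\sqrt{n/N}$ up to a factor $n^{o(1)}$, where

$$\gamma=\frac{1-\alpha}{\max(2-\alpha,\;2\alpha)}.$$

At $\alpha=1/3$ the optimal exponent is $2/5$. The exponent of the original method is at least $1$, which is also attained by discarding columns. The lower bound allows arbitrary randomized merge rules. It is polynomially stronger than any bound that uses only one level of the tree.

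**KEYWORDS**

communication constraints, Fisher information, hierarchical SVD, minimax lower bound

## 1 | INTRODUCTION

A truncated singular value decomposition (SVD) of a long matrix $X\in\mathbb R^{n\times N}$ can be obtained by compressing blocks of columns and merging the results along a tree. Worst-case upper bounds for such schemes are known [2,3], and Frequent Directions [4] provides a merge rule with relative error guarantees. The method of Shishkin, Shalaginov, and Bopardikar [1] lets the rank grow along the tree. For target rank $r$, a block of $k$ columns is compressed to about $r(k/r)^\alpha$ columns, until this number reaches $n$. The cost remains $O(nNr^\rho)$ if matrix multiplication has exponent $2+\rho$. The experiments in [1] take $\alpha=1/3$ and report the excess spectral error, mostly on random matrices.

We ask how small these ranks allow that error to be, whatever the nodes do with their data. For independent Gaussian columns and sufficiently large $N$, the answer is $\sqrt{n/(\eta N)}$, up to a factor $n^{o(1)}$ and the word length. Here

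$$\eta=\max_j\ \frac{r_j}{n}\,\min\Big(1,\frac{\sqrt{nr_j}}{k_j}\Big),$$

and $k_j,r_j$ are the block size and the rank at level $j$. Theorems 1 and 2 give the precise statements. For power-law ranks, the optimal strategy changes at $\alpha=2/3$. Below that value, which includes every $\alpha$ allowed in [1], the original method is polynomially suboptimal (Theorem 3).

The closest lower bounds concern messages that go directly to a referee or a shared transcript. Barnes, Han, and Özgür [5] bound the Fisher information of a quantized sample through the conditional mean of its score. We start from the same quantity. Price and Xun [6] prove a lower bound for mergeable summaries of the top eigenvector, and Rahmani et al. [7] treat covariance estimation when the coordinates are split among agents. Azizyan et al. [8] show that observing $d$ random measurements of each sample scales the effective sample size by $d^2/n^2$. Our upper bound uses the same effect. Bounds involving several cuts are known for networks of noisy channels [9], whereas our links are noiseless.

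In our problem, no argument about a single level can be tight (Remark 2). The main new step, Lemma 4, carries the constraint from one level to later ones. Its proof uses a Gaussian observation to split a random variable, an idea taken from Eldan [10] and El Alaoui and Montanari [11].

The results concern the left factor, the asymptotic regime of large $N$, and methods in which information moves only toward the root. They complement the worst-case upper bounds of [1].

We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$ and $\|A\|_{L^2}=(\mathbb E\|A\|_F^2)^{1/2}$. Eigenvalues $\lambda_i$ are in decreasing order. The letters $c,C$ denote positive constants, which may depend on the parameters declared fixed. The relation $\asymp$ means equality up to such constants.

Section 2 describes the model and a new method, which is analyzed in Section 3. Section 4 proves the matching lower bound. Section 5 treats the original method, and Section 6 concludes.

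## 2 | PROBLEM AND METHOD DESCRIPTION

Throughout, $n\ge64$ and $1\le r\le n/6$. Let $N=2^Kq$ and $k_j=2^jq$. A node $v$ of level $j$ owns a block $X_v$ of $k_j$ consecutive columns, and its two children own the halves of that block. A *schedule* is a sequence of integers $1\le r_0\le\dots\le r_J=n$, with $J<K$, such that

$$q^2\le nr_0,\qquad r_j/k_j\le 2r_i/k_i\quad(i<j\le J).\tag{1}$$

We set $r_j=n$ for $j>J$. The *power schedule* of [1] is

$$q=c_qr,\qquad r_j=\min\big(n,\lfloor c_0r^{1-\alpha}k_j^\alpha\rfloor\big),\tag{2}$$

where $0<\alpha<1$ and $c_0,c_q\ge1$ are fixed, and $J$ is the first level with $r_j=n$. When $n/r$ is large, it satisfies (1) and $k_J\asymp r(n/r)^{1/\alpha}$.

**Definition 1.** In a *tree method with word length $w\ge1$*, every node $v$ of level $j\le J$ sends its parent a message $M_v$ taking at most $2^{wnr_j}$ values. A leaf may use any function of its block. Any other node may use any function of its children's messages. Higher levels are unrestricted, and the root returns $U\in\mathbb R^{n\times r}$ with $U^TU=I$. The functions may depend on the node and on shared or private randomness.

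Each message has the size of the matrix $\widetilde X_{i,j}$ passed upward in [1]. The other matrices retained there serve only to assemble the right factor.

The columns of $X$ are independent $N(0,\Sigma)$ vectors. We define the error and the *risk* of a method by

$$\varepsilon=\frac{\|X-UU^TX\|_2}{\sigma_{r+1}(X)}-1,\qquad \mathcal R=\sup_{\frac12I\preceq\Sigma\preceq2I}\mathbb E\min(1,\varepsilon).\tag{3}$$

Every factorization $UQV^T$ has error at least $\|X-UU^TX\|_2$. A lower bound on $\varepsilon$ therefore applies to the quantity $\varepsilon_1$ reported in [1]. Put

$$d_j=\sqrt{nr_j},\qquad \eta_j=\frac{d_j^2}{n^2}\min\Big(1,\frac{d_j}{k_j}\Big),\qquad \eta=\max_{j\le J}\eta_j.\tag{4}$$

The following *block method* attains the efficiency $\eta$. Choose $j$ with $\eta_j=\eta$. Let $d=d_j$ and $D=\lceil4k_j/d\rceil$, and let $g$ be the least power of two with $g\ge4n/d$.

I. Split the rows into $g$ bands of at most $d/2$ rows. Split the columns into $g^2$ consecutive runs of equal length, one for each ordered pair $(a,b)$ of bands.

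II. In run $(a,b)$, keep every $D$th column $x$, and keep only its parts $x_a,x_b$ in those bands. Clip the entries to $[-N,N]$ and round them to multiples of $N^{-2}$. Nodes below level $j$ forward these entries.

III. A node of level $j,\dots,J-1$ sends the sum of $x_ax_b^T$ over its kept columns. From level $J$ onward, a node sends an $n\times n$ array holding these sums in the corresponding blocks.

IV. The root divides the array by the number $N'$ of kept columns per run and symmetrizes it. It returns the $r$ leading eigenvectors of the resulting matrix $\widetilde\Sigma$.

We use the following standard facts [12,13]. For $N\ge n$ and $\Sigma\preceq2I$,

$$\xi:=\|XX^T/N-\Sigma\|_2\quad\text{satisfies}\quad\mathbb E\xi\le C\sqrt{n/N}.\tag{5}$$

The unit sphere of $\mathbb R^n$ has a $1/4$-net of at most $9^n$ points. For probability measures $P,Q$,

$$\mathbb E_Qf\le \mathrm{KL}(Q\|P)+\log\mathbb E_Pe^f.\tag{6}$$

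Finally, $\mathrm{KL}\le\chi^2$, and mutual information satisfies $\mathrm I(y;z)\le\mathbb E\,\mathrm{KL}(P_{z|y}\|P)$ for every reference law $P$.

## 3 | ACCURACY AND COST OF THE BLOCK METHOD

**Theorem 1.** *Let the schedule satisfy (1), let $N\ge nk_J/\eta^2$, and let $w\ge8\log_2N$. Then the block method is a deterministic tree method with word length $w$, and*

$$\mathcal R\le C\sqrt{n/(\eta N)}.$$

We first check the message sizes.

**Lemma 1.** *Under these conditions, the block method obeys Definition 1 and $N'\ge c\eta N$.*

*Proof.* We have $d\ge8$ and $g<8n/d\le n$. Thus $\lceil n/g\rceil\le d/2$, as Step I requires. Also $g^2<64/\eta$, so $g^2k_J\le N$. Since $g^2$ and $N/k_J$ are powers of two, each node of level at most $J$ lies in one run.

A node of level $i<j$ has at most $\lceil k_i/D\rceil\le\max(1,dk_i/(2k_j))$ kept columns, each with at most $d$ entries. By (1), this is at most $nr_i$ numbers. For $j\le i<J$, the message has at most $d^2\le nr_i$ entries. From level $J$ onward it has $n^2$ entries. Every number sent is a multiple of $N^{-4}$ of modulus at most $N^3$, so it fits in one word.

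Finally, $D\le k_j$ and $D\le5\max(1,k_j/d)$. Hence $N'=\lfloor N/(g^2D)\rfloor\ge N/(2g^2D)\ge c\eta N$. □

*Proof of Theorem 1.* First ignore clipping, rounding, and symmetrization. For unit vectors $y,z$, the quantity $y^T(\widetilde\Sigma-\Sigma)z$ is a sum of independent centered variables. Run $(a,b)$ contributes $N'$ of them, each with subexponential norm at most $C|y_a||z_b|/N'$. The squares of these norms sum to at most $C/N'$. Bernstein's inequality [12, Theorem 2.8.1] gives

$$\Pr\big(|y^T(\widetilde\Sigma-\Sigma)z|>t\big)\le2\exp\big(-cN'\min(t^2,t)\big).$$

A union bound over two nets, together with $N'\ge cn$, yields $\mathbb E\|\widetilde\Sigma-\Sigma\|_2\le C\sqrt{n/N'}$. Clipping and rounding change each entry by $O(N^{-2})$ in mean, and hence change the norm by $O(n^2/N^2)$. Symmetrization does not increase the error.

Let $e=\|\widetilde\Sigma-XX^T/N\|_2$. By Weyl's inequality,

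$$\|X-UU^TX\|_2^2/N\le\lambda_{r+1}(\widetilde\Sigma)+e\le\sigma_{r+1}^2(X)/N+2e.$$

If $\xi\le1/4$, then $\sigma_{r+1}^2(X)/N\ge1/4$, so $\varepsilon\le4e$. In all cases,

$$\min(1,\varepsilon)\le4e+4\xi\le4\|\widetilde\Sigma-\Sigma\|_2+8\xi.\tag{7}$$

Now apply (5) and Lemma 1. □

For the power schedule, put $\nu=n/r$ and $x=k_j/r$. Then

$$\eta_j\asymp\min\big(\nu^{-1}x^\alpha,\ \nu^{-1/2}x^{3\alpha/2-1}\big).$$

The first expression increases with $x$, and the two meet at $x=\nu^{1/(2-\alpha)}$. The second decreases if $\alpha<2/3$. Otherwise it is nondecreasing up to the last level, where $x\asymp\nu^{1/\alpha}$. Therefore

$$\eta\asymp(r/n)^{2\gamma},\qquad \gamma=\frac{1-\alpha}{\max(2-\alpha,2\alpha)}.\tag{8}$$

**Remark 1.** For $\alpha<2/3$, the chosen level has $k_j\asymp d\asymp r\nu^{1/(2-\alpha)}$. Its matrix products cost $O(Nd^{1+\rho})$ operations in total, and the remaining steps cost $O(nN)$. The total is $O(nNr^\rho)$ whenever $\alpha\le1-\rho$. For $\rho=0.376$, this covers every positive $\alpha$ allowed in [1]. The block method reads $X$ once and returns $U$. Forming $U^TX$ takes a second pass.

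## 4 | LOWER BOUND FOR ARBITRARY MERGE RULES

**Theorem 2.** *Fix $p,\delta>0$. Let the schedule satisfy (1), with $k_J\le n^p$. Suppose that $1\le w\le n$ and $N\ge nk_J/\eta^2$. Then every tree method with word length $w$ satisfies*

$$\mathcal R\ge\Big(\frac{c}{w\,n^{\delta}\sqrt\eta}-C\Big)\sqrt{\frac nN}.$$

Together with Theorem 1 and (8), this determines the optimal exponent.

**Corollary 1.** *Fix $\beta>0$ and the parameters of the power schedule. Let $n\to\infty$ with $r\le n^{1-\beta}$, $N\ge nk_J/\eta^2$, and $8\log_2N\le w\le n^{o(1)}$. The least risk of a tree method is*

$$n^{\pm o(1)}\,(n/r)^{\gamma}\sqrt{n/N}.$$

**Remark 2.** Suppose that only level $j$ were restricted. Its nodes could send either a block of $X_vX_v^T$ of order about $d_j$, or up to $r_j$ of their columns. The analysis in Section 3 then gives efficiency of order $r_j/\min(n,k_j)$. For the power schedule, this is at least $c(r/n)^{1-\alpha}$ at every level. Thus a single-level argument cannot prove an exponent above $(1-\alpha)/2$, which is strictly less than $\gamma$.

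The proof of Theorem 2 has two parts. We reduce the risk to the Fisher information at $\Sigma=I$, and then bound that information along the tree. For a node owning $k$ columns, define

$$W_v=X_vX_v^T-kI,\qquad S_v=\mathbb E_0[W_v\mid M_v],$$

where $\mathbb E_0$ refers to $\Sigma=I$. Let $S_v^\circ$ be the traceless part of $S_v$.

**Lemma 2.** *Split $X$ into blocks of $k$ columns. Let $M_v$ be any function of block $v$, and let $U$ be a function of these messages. Suppose that $\mathbb E_0\|S_v^\circ\|_F^2\le\mu n^2k$ for every block and that $N\ge nk/\mu^2$. Then there is a prior on $\Sigma$, depending only on $n,N,\mu$ and supported on the class in (3), under which*

$$\mathbb E\min(1,\varepsilon)\ge\Big(\frac1{46\sqrt\mu}-C\Big)\sqrt{\frac nN}.$$

*Proof.* We may assume $\mu\le1$, since otherwise the right side is negative. Take $u$ uniform on the unit sphere and put

$$\theta^2=\frac{n}{32\mu N},\qquad\Delta=\theta(uu^T-I/n),\qquad\Sigma=I+\Delta.$$

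Then $k\theta^2\le\mu/32$, and $\Sigma$ is in the required class.

Let $\Lambda$ be the likelihood ratio of one block with respect to $\Sigma=I$, and write $\Lambda=1+\frac12\langle\Delta,W_v\rangle+R$. Gaussian integration gives

$$\mathbb E_0\Lambda^2=\det(I-\Delta^2)^{-k/2},\quad \mathbb E_0[\Lambda\langle\Delta,W_v\rangle]=k\|\Delta\|_F^2,\quad \mathbb E_0\langle\Delta,W_v\rangle^2=2k\|\Delta\|_F^2.$$

Since $\det(I-\Delta^2)\ge1-\|\Delta\|_F^2$, the binomial series yields

$$\mathbb E_0R^2\le(1-\|\Delta\|_F^2)^{-k/2}-1-\tfrac k2\|\Delta\|_F^2\le(k\theta^2)^2.$$

The likelihood ratio of $M_v$ is $\mathbb E_0[\Lambda\mid M_v]$. Its $\chi^2$ divergence is therefore at most

$$\tfrac12\theta^2\,\mathbb E_0(u^TS_v^\circ u)^2+2(k\theta^2)^2.$$

For a fixed traceless symmetric matrix $S$, we have $\mathbb E_u(u^TSu)^2=2\|S\|_F^2/(n(n+2))$. The average divergence is thus at most $2\mu k\theta^2$. The messages are independent given $u$, so

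$$\mathrm I(u;U)\le2\mu N\theta^2=n/16.$$

For fixed $U$ and a standard Gaussian vector $z$, Jensen's inequality gives $\mathbb E_ue^{n|U^Tu|^2/4}\le\mathbb Ee^{|U^Tz|^2/4}=2^{r/2}$. Apply (6) to the joint law of $(u,U)$ and the product of its marginals. We obtain

$$\mathbb E|U^Tu|^2\le\tfrac14+2(\log2)\,r/n\le\tfrac12.$$

Put $y=1-|U^Tu|^2$, $b=1-\theta/n$, and $t=\theta y-2\xi$. Then

$$(1+\varepsilon)^2\ge\frac{b+\theta y-\xi}{b+\xi}=1+\frac{t}{b+\xi}.$$

If $t>0$, then $t\le1$ and $b+\xi\le3/2$, so $\varepsilon\ge t/4$. Hence $\min(1,\varepsilon)\ge t/4$ always. Taking expectations gives $\theta/8-C\sqrt{n/N}$, as claimed. □

For the rest of this section, $\Sigma=I$. We will show that $S_v$ consists of an error term and a part that behaves like the Gram matrix of only $d_j$ columns, after centering. The next definition makes this precise.

**Definition 2.** A random positive semidefinite $n\times n$ matrix $Z$ belongs to $\mathcal C(\kappa,k)$ if, for every fixed orthogonal projector $P$,

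$$\log\mathbb E\exp\big(\langle P,Z\rangle/\kappa\big)\le k\operatorname{rank}P.$$

A random matrix $Y$ is *$\sigma$-subgaussian* if $\log\mathbb Ee^{\langle A,Y\rangle}\le\sigma^2\|A\|_F^2/2$ for every fixed $A$.

Both properties survive conditional expectation. By Hölder's inequality, the subgaussian parameter of a sum is at most the sum of the parameters, regardless of dependence. We need three further facts.

**(a)** A sum of $m$ independent members of $\mathcal C(\kappa,k)$ belongs to $\mathcal C(\kappa,mk)$.

**(b)** If $Y\in\mathbb R^{n\times\ell}$ is $\sigma$-subgaussian, then $YY^T\in\mathcal C(4\sigma^2,\ell)$. Indeed, for an independent standard Gaussian matrix $G$,

$$\mathbb Ee^{\|PY\|_F^2/(4\sigma^2)}=\mathbb Ee^{\langle PG,Y\rangle/(\sqrt2\sigma)}\le\mathbb Ee^{\|PG\|_F^2/4}=2^{\ell\operatorname{rank}P/2}.$$

**(c)** If $Z\in\mathcal C(\kappa,k)$ takes a value with probability $\pi>0$, then the eigenvalues of that value satisfy

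$$\lambda_1+\dots+\lambda_s\le\kappa\big(ks+\log(1/\pi)\big).$$

To see this, let $P$ project onto its $s$ leading eigenvectors.

**Lemma 3.** *Let $Y$ be a random matrix such that $\|Y\|_2\le b$ almost surely and*

$$\log\mathbb Ee^{\langle A,Y\rangle}\le\tfrac\kappa4\|A\|_F^2+E\qquad\text{for all }A.\tag{9}$$

*For every integer $L\ge1$, there is a decomposition $Y=Y'+Y^*$ on an enlarged probability space such that $Y'$ is $2L\sqrt\kappa$-subgaussian and*

$$\|Y^*\|_2\le b,\qquad\|Y^*\|_{L^2}\le\|Y\|_{L^2},\qquad\mathbb E\|Y^*\|_F^2\le2^{-L}\mathbb E\|Y\|_F^2+2\kappa E.$$

*Proof.* Let $\widetilde Y=Y+\sqrt\kappa\,G$, with $G$ independent and standard Gaussian, and let $Y^{(1)}=\mathbb E[Y\mid\widetilde Y]$. The difference

$$Y-Y^{(1)}=-\sqrt\kappa\,\big(G-\mathbb E[G\mid\widetilde Y]\big)$$

is $2\sqrt\kappa$-subgaussian. Apply (6) and (9) to the conditional law of $Y$ given $\widetilde Y$, with $A=2Y^{(1)}/\kappa$, and then average. This gives

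$$\tfrac1\kappa\,\mathbb E\|Y^{(1)}\|_F^2\le\mathrm I(Y;\widetilde Y)+E\le\tfrac1{2\kappa}\,\mathbb E\|Y\|_F^2+E.$$

The last step uses the law of $\sqrt\kappa\,G$ as the reference law.

By Jensen's inequality, $Y^{(1)}$ again satisfies the hypotheses, and its $L^2$ norm is no larger. Repeat the construction $L$ times with fresh noise, and set $Y^*=Y^{(L)}$. □

The next lemma shows that a short description allows the parameter $k$ in Definition 2 to be reduced.

**Lemma 4.** *Let $Z\in\mathcal C(\kappa,k)$ take at most $e^B$ values, where $k\ge1$ and $B\ge n$. Let $1\le\ell\le n$ and $L\ge\log_2(3B)$ be integers, and put $T=\kappa(k\ell+2B)$. There is a function $Z'$ of $Z$ such that*

$$Z'\in\mathcal C(16L^3\kappa,\ell),\qquad\mathbb E\operatorname{tr}Z'\le4T,$$

$$\mathbb E\|Z-Z'\|_F^2\le CT\Big(\frac{\mathbb E\operatorname{tr}Z}{\ell}+L^2\kappa k\Big).\tag{10}$$

*Proof.* Call a value of $Z$ *rare* if its probability is below $e^{-2B}$. On rare values, let $Y$ be the zero $n\times\ell$ matrix. On other values, let its columns be $\sqrt{\lambda_i}\,u_i$ for $i\le\ell$, where $(\lambda_i,u_i)$ are the leading eigenpairs of $Z$. By (c), on these values,

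$$\|Y\|_F^2\le T,\qquad\lambda_s\le T/s\quad(s\le\ell),\qquad\|Z-YY^T\|_F^2\le(T/\ell)\operatorname{tr}Z.$$

A rare value of probability $\pi$ has $\|Z\|_F\le\kappa(kn+\log(1/\pi))$. The function $\pi(kn+\log(1/\pi))^2$ increases on $(0,e^{-2B}]$. Hence all rare values together contribute at most

$$e^{-B}\kappa^2(kn+2B)^2\le5\kappa^2k^2\le5\kappa kT$$

to $\mathbb E\|Z\|_F^2$. It follows that

$$\mathbb E\|Z-YY^T\|_F^2\le(T/\ell)\,\mathbb E\operatorname{tr}Z+5\kappa kT.\tag{11}$$

For each power of two $s\le\ell$, let $Y_s$ consist of the columns of $Y$ with indices in $[s,2s)$. There are at most $L$ such blocks, and $\|Y_s\|_2\le\sqrt{T/s}$.

Fix a matrix $A$ of the same shape as $Y_s$, and let $P$ project onto its column space. Then $\operatorname{rank}P\le s$. Since $Y_sY_s^T\preceq Z$,

$$\langle A,Y_s\rangle\le\|A\|_F\|PY_s\|_F\le\tfrac\kappa4\|A\|_F^2+\langle P,Z\rangle/\kappa.$$

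Thus $Y_s$ satisfies (9) with $E=ks$. Apply Lemma 3 to write $Y_s=Y_s'+Y_s^*$. Since $2^{-L}T\le\kappa k$, we have $\mathbb E\|Y_s^*\|_F^2\le3\kappa ks$. Also $\|Y_s'\|_2\le2\sqrt{T/s}$. The identity

$$Y_sY_s^T-Y_s'(Y_s')^T=Y_s^*Y_s^T+Y_s'(Y_s^*)^T$$

therefore gives

$$\mathbb E\|Y_sY_s^T-Y_s'(Y_s')^T\|_F^2\le\frac{9T}{s}\cdot3\kappa ks=27\kappa kT.\tag{12}$$

Concatenate the blocks $Y_s'$ into an $n\times\ell$ matrix $Y'$. By the Hölder and Cauchy–Schwarz inequalities, it is $2L^{3/2}\sqrt\kappa$-subgaussian. Moreover, $\mathbb E\|Y'\|_F^2\le4\,\mathbb E\|Y\|_F^2\le4T$.

Set $Z'=\mathbb E[Y'(Y')^T\mid Z]$. Its class follows from (b), and its trace bound has just been shown. The triangle inequality applied to (11) and (12), followed by Jensen's inequality, proves (10). □

**Lemma 5.** *Under the assumptions of Theorem 2, every node $v$ of level $J$ in a deterministic tree method satisfies*

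$$\mathbb E\|S_v\|_F^2\le Cw^2n^{2\delta}\,\eta\,n^2k_J.$$

*Proof.* Let $j_0$ be the last level $j\le J$ with $k_j\le d_j$. It exists by (1). If $j_0=J$, then $\eta=1$, and the claim follows from $\mathbb E\|W_v\|_F^2=k_Jn(n+1)$. Assume $j_0<J$. By (4),

$$d_{j_0}^2\le\eta n^2,\qquad d_j^3\le\eta n^2k_j\quad(j_0<j\le J).\tag{13}$$

Put $h=\lceil\frac\delta2\log_2n\rceil$ and $m=2^h$. Choose levels $j_0<j_1<\dots<j_t=J$ with gaps at most $h$ and with $t\le2p/\delta+1$. Define

$$L=\lceil\log_2(3wn^2)\rceil,\qquad\kappa_i=4(16L^3)^i,\qquad\Gamma=C_1L\kappa_tm^{3/2}w,$$

where $C_1$ is a sufficiently large absolute constant.

We prove by induction that, for each node $v$ of level $j=j_i$, there is a function $Z_v$ of $M_v$ such that

$$Z_v\in\mathcal C(\kappa_i,\lceil d_j\rceil),\qquad\mathbb E\operatorname{tr}Z_v\le24\kappa_imwd_j^2,\tag{14}$$

$$E_v:=S_v-Z_v+\mathbb EZ_v\quad\text{satisfies}\quad\|E_v\|_{L^2}\le(i+1)\Gamma\sqrt{\eta n^2k_j}.\tag{15}$$

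Note that $\mathbb EE_v=0$.

*Initial level.* Write $k=k_{j_0}$ and $B=wd_{j_0}^2$. Let $Z_v=(S_v-kI)_+$ be the spectral positive part, and put $R=S_v-Z_v$. Since $S_v\succeq-kI$, we have $\|R\|_2\le k$ and

$$0\preceq Z_v\preceq S_v+kI=\mathbb E[X_vX_v^T\mid M_v].$$

Thus $Z_v\in\mathcal C(4,k)$ by (b).

For symmetric $A$ with $\|A\|_2\le1/4$, the chi-squared moment generating function gives $\log\mathbb Ee^{\langle A,W_v\rangle}\le2k\|A\|_F^2$. Hence a message of probability $\pi$ satisfies

$$\langle A,S_v\rangle\le2k\|A\|_F^2+\log(1/\pi).$$

Choose $A=R/(4k)$ for that message. Since $\langle R,S_v\rangle=\|R\|_F^2+k\operatorname{tr}Z_v$, we obtain

$$\frac{\|R\|_F^2}{8k}+\frac{\operatorname{tr}Z_v}{4}\le\log(1/\pi).$$

The mean of the right side is at most $B$. Therefore $\mathbb E\operatorname{tr}Z_v\le4B$ and $\mathbb E\|R\|_F^2\le8kB$. As $E_v=R-\mathbb ER$, statements (14) and (15) follow from (13).

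*Induction step.* Let $v$ have level $j=j_{i+1}$. Put $d=d_j$ and $\ell=\lceil d\rceil\le2d$. In the sums below, $a$ ranges over the descendants of $v$ at level $j_i$. There are at most $m$ of them. Their messages are independent and determine $M_v$, so

$$S_v=\mathbb E\Big[\sum_aS_a\,\Big|\,M_v\Big]=Z-\mathbb EZ+\mathbb E\Big[\sum_aE_a\,\Big|\,M_v\Big],\qquad Z:=\mathbb E\Big[\sum_aZ_a\,\Big|\,M_v\Big].$$

The matrices $E_a$ are independent and centered. Their squared $L^2$ norms add, so the last term in $S_v$ has norm at most $(i+1)\Gamma\sqrt{\eta n^2k_j}$.

By (a) and (14), $Z\in\mathcal C(\kappa_i,m\ell)$ and $\mathbb E\operatorname{tr}Z\le24\kappa_im^2wd^2$. Apply Lemma 4 with $k=m\ell$ and $B=wd^2$, and set $Z_v=Z'$. Here $T\le6\kappa_imwd^2$, which proves (14). Furthermore, (10) and (13) give

$$\mathbb E\|Z-Z_v\|_F^2\le CL^2\kappa_i^2m^3w^2d^3\le\Gamma^2\eta n^2k_j.$$

Centering does not increase this norm, so (15) follows.

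*Final level.* Now $Z_v\in\mathcal C(\kappa_t,n)$. Applying Definition 2 to the directions in a $1/4$-net gives

$$\mathbb Ee^{\|Z_v\|_2/(2\kappa_t)}\le9^ne^n.$$

Consequently, by (13),

$$\mathbb E\|Z_v\|_F^2\le n\,\mathbb E\|Z_v\|_2^2\le C\kappa_t^2n^3\le C\kappa_t^2\eta n^2k_J.$$

Combine this with (15). Since $t$ is bounded, $L=O(\log n)$, and $m\le2n^{\delta/2}$, we have $\Gamma\le Cwn^\delta$. □

*Proof of Theorem 2.* Condition on all the randomness of the method. The output is then a function of the messages at level $J$. By Lemma 5, we may apply Lemma 2 with $k=k_J$ and $\mu=Cw^2n^{2\delta}\eta\ge\eta$. The prior does not depend on the conditioned randomness. Averaging over that randomness proves the theorem. □

## 5 | ACCURACY OF THE ORIGINAL METHOD

The method of [1] belongs to a class for which a stronger bound holds, even in exact arithmetic.

**Definition 3.** In a *Gram rule*, the input of node $v$ is $F_v=X_v$ at a leaf, and $F_v=[\widetilde X_{v'}\ \ \widetilde X_{v''}]$ at a node with children $v',v''$. Let $H_v$ list the Gram matrices $F^TF$ of the inputs at $v$ and all its descendants. A node of level $j$ forms $\widetilde X_v=F_v\Omega_v$, where $\Omega_v$ is any function of $H_v$ with at most $r_j$ columns. It passes on $M_v=(H_v,\widetilde X_v)$ exactly. The root may return any function of its children's messages.

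In [1], the matrix $P_{i,j}$ is $F_v^TF_v$, and $\Omega_v$ consists of its leading eigenvectors. The Frequent Directions merge [4] is also a Gram rule.

**Theorem 3.** *Fix the parameters of the power schedule. Let $n/r$ be sufficiently large, and let $N\ge k_J^3/n$. Every Gram rule satisfies*

$$\mathcal R\ge c\sqrt{k_J/N}\asymp(n/r)^{(1-\alpha)/(2\alpha)}\sqrt{n/N}.$$

*This order is attained by a Gram rule that discards a fixed set of columns and computes the exact left singular vectors of the rest.*

Let $j_*$ be the last level with $r_j\le n/2$. Then $k_{j_*}\asymp k_J$.

**Lemma 6.** *For a Gram rule and a node $v$ of level $j_*$, we have $\mathbb E_0\|S_v^\circ\|_F^2\le Cn^3$.*

*Proof.* Let $\Sigma=I$, and let $\Pi_v$ project onto the range of $\widetilde X_v$. We show by induction up to level $j_*$ that

$$\mathbb E[X_vX_v^T\mid M_v]=c_vI+\Phi_v,\qquad\Phi_v=\widetilde X_vA_v\widetilde X_v^T,\tag{16}$$

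where $c_v$ and $A_v$ are functions of $H_v$.

Put $\Psi_v=X_vX_v^T$ at a leaf and $\Psi_v=\Phi_{v'}+\Phi_{v''}$ elsewhere. In either case, $\Psi_v=F_vAF_v^T$ with $A$ determined by $H_v$. The left side of (16) differs from $\mathbb E[\Psi_v\mid M_v]$ by a scalar matrix determined by $H_v$.

Left multiplication of $X_v$ by an orthogonal matrix preserves both its law and $H_v$. Given $H_v$, the matrix $F_v$ is therefore a uniformly random rotation of a fixed matrix. Conditioning also on $\widetilde X_v$ leaves a uniformly random orthogonal transformation of the complement of its range. Averaging over that transformation gives

$$\mathbb E[\Psi_v\mid M_v]=\Pi_v\Psi_v\Pi_v+\tau_v(I-\Pi_v),\qquad\tau_v=\frac{\operatorname{tr}((I-\Pi_v)\Psi_v)}{n-\operatorname{rank}\Pi_v}.$$

The matrices $F_v^TF_v$, $\widetilde X_v^TF_v$, and $\widetilde X_v^T\widetilde X_v$ are determined by $H_v$. This proves (16), with $\Phi_v=\Pi_v\Psi_v\Pi_v-\tau_v\Pi_v$.

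At a leaf, $\|\Phi_v\|_2\le2\|X_v\|_2^2$. At an internal node of level $j$, we have $\operatorname{rank}\Psi_v\le2r_j$, so $|\tau_v|\le(4r_j/n)\|\Psi_v\|_2$. Also $\|\Pi_{v'}+\Pi_{v''}\|_2\le1+\|\Pi_{v'}\Pi_{v''}\|_2$. Hence

$$\|\Phi_v\|_2\le\Big(1+\frac{4r_j}n\Big)\big(1+\|\Pi_{v'}\Pi_{v''}\|_2\big)\max\big(\|\Phi_{v'}\|_2,\|\Phi_{v''}\|_2\big).\tag{17}$$

The two projectors are independent, rotation invariant, and of rank at most $r_j$. Concentration on the sphere and a net argument [12] give

$$\Pr\Big(\|\Pi_{v'}\Pi_{v''}\|_2>C(\sqrt{r_j}+s)/\sqrt n\Big)\le2e^{-s^2}.$$

Each leaf satisfies $\|X_v\|_2\le\sqrt n+\sqrt q+\sqrt2\,s$ except with probability $e^{-s^2}$.

Let $k=k_{j_*}\le Cn^{1/\alpha}$ and take $s=C\sqrt{\log n}$. These bounds then hold throughout a subtree of level $j_*$, except with probability $(kn)^{-4}$. On that event, (17) gives at the top of the subtree

$$\|\Phi_v\|_2\le Cn\exp\Big(C\sum_{j\le j_*}\frac{\sqrt{r_j}+s}{\sqrt n}\Big)\le Cn.$$

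The sum is bounded because the ranks grow geometrically and $j_*=O(\log n)$. Thus $\|S_v^\circ\|_F^2\le\|\Phi_v\|_F^2\le Cn^3$ on that event. Its complement contributes $O(1)$, by the Cauchy–Schwarz inequality and $\mathbb E\|W_v\|_F^4\le C(kn)^4$. □

*Proof of Theorem 3.* The output is determined by the messages at level $j_*$. Apply Lemma 2 with $\mu=Cn/k_J$, as permitted by Lemma 6. It gives $\mathcal R\ge c\sqrt{k_J/N}-C\sqrt{n/N}$. The second term is absorbed when $n/r$ is large.

For the upper bound, keep every $\lceil4k_J/n\rceil$th column. By (1), a node of level $i\le J$ holds at most $\max(1,nk_i/(2k_J))\le r_i$ columns. At higher levels, truncation to rank $n$ loses nothing. The root thus obtains the sample covariance of $\asymp nN/k_J$ columns. Inequalities (5) and (7) finish the proof. □

## 6 | CONCLUSION

The following statements hold in the Gaussian model (3), under the conditions of the theorems.

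**Accuracy:** The table gives the exponent of $n/r$ multiplying $\sqrt{n/N}$ in the risk.

| Methods | Exponent | At $\alpha=1/3$ |
|---|---|---|
| Method of [1] | at least $(1-\alpha)/(2\alpha)$ | at least $1$ |
| Best Gram rule | $(1-\alpha)/(2\alpha)$ | $1$ |
| Best tree method, up to $n^{o(1)}$ | $(1-\alpha)/\max(2-\alpha,2\alpha)$ | $2/5$ |

For $\alpha=1/3$, the error of [1] can therefore be reduced by a factor of order at least $(n/r)^{3/5}$. No tree method improves on the block method by a further polynomial factor.

**Rank schedule:** For $\alpha<2/3$, the decisive level is the one where $k_j\asymp\sqrt{nr_j}$. Faster growth of the ranks above that level gives no polynomial gain as long as $r_j^{3/2}/k_j$ does not increase. For $\alpha\ge2/3$, discarding columns is optimal up to $n^{o(1)}$.

**Covariance estimation:** By (7), the lower bounds also apply, with different constants, to estimating $\Sigma$ in the spectral norm. The block method attains the same upper bound for that problem.

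**Range of validity:** For $\alpha=1/3$, Theorems 1 and 2 require $N$ of order at least $n^2(n/r)^{18/5}$, and Theorem 3 requires order $n^2(n/r)^6$. The optimal error for shorter matrices remains open, as does the removal of the factor $n^{o(1)}$. Methods that revisit the data or pass information between sibling subtrees are not covered.

## REFERENCES

1. Shishkin SL, Shalaginov A, Bopardikar SD. Fast approximate truncated SVD. Numer Linear Algebra Appl. 2019;26:e2246.
2. Hackbusch W. New estimates for the recursive low-rank truncation of block-structured matrices. Numer Math. 2016;132:303–328.
3. Iwen MA, Ong BW. A distributed and incremental SVD algorithm for agglomerative data analysis on large networks. SIAM J Matrix Anal Appl. 2016;37(4):1699–1718.
4. Ghashami M, Liberty E, Phillips JM, Woodruff DP. Frequent Directions: simple and deterministic matrix sketching. SIAM J Comput. 2016;45(5):1762–1792.
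5. Barnes LP, Han Y, Özgür A. Lower bounds for learning distributions under communication constraints via Fisher information. J Mach Learn Res. 2020;21. arXiv:1902.02890.
6. Price E, Xun Z. Spectral guarantees for adversarial streaming PCA. Proceedings of FOCS; 2024. arXiv:2408.10332.
7. Rahmani MR, Yassaee MH, Aref MR. Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality. 2025. arXiv:2507.16953.
8. Azizyan M, Krishnamurthy A, Singh A. Extreme compressive sampling for covariance estimation. IEEE Trans Inf Theory. 2018;64(12). arXiv:1506.00898.
9. Xu A, Raginsky M. Information-theoretic lower bounds for distributed function computation. IEEE Trans Inf Theory. 2017;63(4):2314–2337.
10. Eldan R. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probab Theory Relat Fields. 2020;176:737–755.
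11. El Alaoui A, Montanari A. An information-theoretic view of stochastic localization. IEEE Trans Inf Theory. 2022;68(11):7423–7426.
12. Vershynin R. High-dimensional probability. Cambridge, UK: Cambridge University Press; 2018.
13. Polyanskiy Y, Wu Y. Information theory: from coding to learning. Cambridge, UK: Cambridge University Press; 2025.
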